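# Losses that admit a consistent margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all losses on a finite label set for which the structured support vector machine can be made Fisher consistent by a suitable choice of margins. With the usual argmax prediction, this is possible exactly when the loss is a metric in which every three labels are either collinear or form an equilateral triangle without a center. These metrics fall into four families, and we give explicit margins with a linear regret bound for each.

If the prediction rule may also be chosen, the class becomes much larger. It includes losses on exponentially large product spaces, and up to scale it contains every finite integer metric as a subspace. We characterize its members among graph metrics with a universal vertex, and show that it does not contain the Hamming loss on three or more positions. The proofs reduce consistency to a condition on the medoids of cycles in an optimal circulation.

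## 1 Introduction

Multiclass classifiers and structured predictors are often trained with the same convex surrogate, the *max-margin loss* (Crammer and Singer, 2001; Taskar et al., 2004; Tsochantaridis et al., 2005). The learner assigns a score $v_z$ to each label $z$ in a finite set $\mathcal Y$ and predicts a label of highest score. When the true label is $y$, it is charged

$$S(v,y)=\max_{z\in\mathcal Y}\{\Delta(y,z)+v_z\}-v_y. \tag{1}$$

The *margin* $\Delta$ is customarily set equal to the task loss $\ell$. This choice is rarely Fisher consistent: a minimizer of the expected surrogate need not predict a Bayes-optimal label. Nowak-Vila et al. (2022) asked whether the surrogate can be corrected while keeping its additive and maximization structure.

We study the strictest form of that question, in which (1) is kept as it stands. Nothing in (1) requires the margin to equal the loss, or to be symmetric or positive. For which losses $\ell$ does *some* margin make the surrogate consistent?

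**Our contribution.** We answer this question completely for argmax prediction, by a three-point condition and an explicit list. We then allow the scores to be decoded by an arbitrary rule, and prove three further results:

- a large family of structured losses has consistent margins, with a regret bound that does not depend on the number of labels;
- the Hamming loss on three or more positions has none;
- for graph metrics with a universal vertex, a consistent margin exists exactly when the graph has a certain orientation.

A classification of all losses under arbitrary decoding remains open.

**Related work.** The inconsistency of $\Delta=\ell$ for the 0-1 loss is classical (Zhang, 2004; Liu, 2007; Tewari and Bartlett, 2007). Nowak-Vila et al. (2022) showed that consistency of $\Delta=\ell$ forces a symmetric loss to be a metric in which every three labels have a common geodesic point. They asked whether this condition is sufficient.

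The work closest to ours is Fei and Luo (2026), who refuted sufficiency for argmax prediction. They proved that a tree metric is consistent exactly when the tree is a path, and asked for a classification beyond trees. Their counterexamples concern $\Delta=\ell$ and the argmax rule, whereas our negative results hold for every margin.

Consistency can also be restored by changing the form of (1). One may replace the maximum by a max-min (Fathony et al., 2016; Duchi et al., 2018), or maximize over a label-dependent polytope of distributions (Nowak-Vila et al., 2022). Ramaswamy et al. (2018) keep the surrogate and change the task, showing that the Crammer–Singer loss is consistent for classification with abstention. General polyhedral surrogates are treated by Finocchiaro et al. (2019) and Frongillo and Waggoner (2021).

The label sets in Theorem 2 are integer versions of the tropically convex sets of Develin and Sturmfels (2004). The margin we use for them is, up to scale, the asymmetric distance of Comăneci and Joswig (2024).

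## 2 Main results and overview of techniques

A loss $\ell(y,z)\ge0$ is the cost of predicting $z$ when the truth is $y$, and vanishes exactly when $z=y$. For a distribution $q$ on $\mathcal Y$, let $R_q(z)$ and $S_q(v)$ be the expected loss and expected surrogate, with minima $R_q^*$ and $S_q^*$. Three distinct labels in a metric space are *collinear* if one of their distances is the sum of the other two. A *center* of an equilateral triple of side $s$ is a label at distance $s/2$ from all three.

**Theorem 1.** *For any loss $\ell$ on a finite set $\mathcal Y$, the following are equivalent.*

1. *Some margin is consistent with argmax prediction, under some rule for breaking ties.*
2. *The loss is a metric, and every three distinct labels are either collinear or equilateral without a center.*
3. *Up to scale, $(\mathcal Y,\ell)$ is one of the following:*
   - *(L) a subset of the real line;*
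   - *(R) the four corners of an axis-parallel rectangle, with the $\ell_1$ distance;*
   - *(M) a space in which the pairs of a possibly empty matching are at distance $2$ and all other pairs are at distance $1$;*
   - *(H) a subset of the 6-cycle, with the distances of the cycle.*
4. *There are a margin and a constant $c<\infty$ such that, for every $q$, every $v$ and every maximizer $w$ of $v$,*
$$R_q(w)-R_q^*\le c\,\big(S_q(v)-S_q^*\big).$$

Family (M) contains the 0-1 loss, and (H) contains the Kendall distance between rankings of three items. Integrating the last inequality over the instance space bounds the excess risk of any score function by $c$ times its excess surrogate risk. The proof also shows that symmetric margins, and in particular $\Delta=\ell$, reach exactly (L) and (R).

The list is short partly because of distributions that give some labels probability zero. Such labels may be given arbitrarily low scores, so the argmax rule can be confined to labels that actually occur. Tsir Cohen and Kontorovich (2022) observed that any rule so confined fails on an equilateral triple with a center. Fei and Luo (2026) use the same configuration for $\Delta=\ell$. If we allow another decoder, or consider only distributions of full support, many more losses become available.

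For $x\in\mathbb R^d$, let $\max x$, $\min x$ and $\operatorname{avg}x$ be its largest, smallest and average coordinate. Let $\Lambda\subseteq\mathbb Z^d$ be closed under coordinatewise maxima and under adding integer multiples of $\mathbf 1=(1,\dots,1)$. Suppose that $\mathcal Y=\{y\in\Lambda:y_d=0\}$ is finite. We call
$$\ell(y,z)=\max(z-y)-\min(z-y)$$
a *span loss*.

**Theorem 2.** *For a span loss, let $\Delta(y,z)=\max(z-y)-\operatorname{avg}(z-y)$.*

*(a) An explicit randomized decoder $\psi_U$ satisfies $\mathbb E\,R_q(\psi_U(v))-R_q^*\le S_q(v)-S_q^*$ for all $q$ and $v$. A deterministic decoder satisfies the same bound with a factor $d$ on the right.*

*(b) If $q$ has full support and $v$ minimizes $S_q$, then every maximizer of $v$ is Bayes-optimal.*

*(c) For every finite integer-valued metric $\rho$, the metric $2\rho$ embeds isometrically in some span loss.*

For example, append a zero coordinate to the labels $\{0,\dots,M\}^n$. The resulting span loss is the largest overshoot plus the largest undershoot. For $M=1$ it is a multilabel loss, which charges one unit if there is any false positive and another if there is any false negative. Both the surrogate and the decoder are computed by $n+1$ maximizations of the score with unary terms added.

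The most common structured loss cannot be rescued in this way.

**Theorem 3.** *For the Hamming loss on three or more positions, each with at least two symbols, no margin is consistent with any decoder.*

The binary Hamming loss satisfies the condition of Nowak-Vila et al. (2022). Their condition is therefore insufficient even when both the margin and the decoder are free.

Finally, suppose each mistake is either a near miss, costing $1$, or a gross error, costing $2$, and that one default label is near all the others.

**Theorem 4.** *Let $\ell$ be the distance of a graph $G$ in which a vertex $o$ is adjacent to all others. Some margin is consistent with some decoder if and only if $G-o$ has an edge orientation $\prec$ with the following property. The vertices of every triangle can be named $a,b,c$ so that $a\prec b$, $b\prec c$, $a\prec c$, and every neighbor of $b$ is adjacent to $a$ or to $c$.*

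Our main tool is the cycle structure of the linear program dual to minimizing $S_q$. Its solutions are circulations on the labels. We show that a margin is consistent with some decoder exactly when the cycles of an optimal circulation always share a medoid. Two optimal cycles can be spliced into a third, and the new cycle must have that medoid too. This gives obstructions that do not depend on the numerical values of the margin.

**Open problem.** Characterize all losses that have a consistent margin under arbitrary decoding. By Theorem 2(c), no integer metric can be excluded as a subspace. Section 6.3 shows that minimal obstructions in Theorem 4 can be arbitrarily large. We do not know whether the property can be decided in polynomial time.

## 3 Definitions and notation

Put $k=|\mathcal Y|\ge2$. Since scaling $q$ does not change any minimizer, we let $q$ be any nonzero vector in $[0,\infty)^{\mathcal Y}$ and write
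$$R_q(z)=\sum_yq_y\,\ell(y,z),\qquad S_q(v)=\sum_yq_y\,S(v,y).$$
The minimizers of $R_q$ over all of $\mathcal Y$ are the *medoids* of $q$, and their set is $\operatorname{Med}(q)$. For a set $C$ with indicator $1_C$, we abbreviate $R_{1_C}$ and $\operatorname{Med}(1_C)$ to $R_C$ and $\operatorname{Med}(C)$.

A *margin* is any $\Delta:\mathcal Y^2\to\mathbb R$ with zero diagonal. The diagonal condition loses no generality, since subtracting $\Delta(y,y)$ from row $y$ changes (1) by a function of $y$ alone. A *decoder* is a map $\psi:\mathbb R^{\mathcal Y}\to\mathcal Y$. The margin is *consistent with* $\psi$ if $\psi(v)\in\operatorname{Med}(q)$ for every $q$ and every minimizer $v$ of $S_q$ over $\mathbb R^{\mathcal Y}$.

The *slack* of an arc $y\to z$ at $v$ is
$$s_v(y,z)=S(v,y)-\Delta(y,z)-v_z+v_y\ \ge 0.$$
The arc is *tight* if its slack is zero.

A *cycle* $C=(y_1\cdots y_r)$ is a directed cycle through distinct labels; the case $r=1$ is a loop. We also write $C$ for its set of labels. Its *weight* $\Delta(C)$ is the sum of the margins of its arcs. It is tight if all its arcs are.

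A *circulation for $q$* is a nonnegative matrix $Q$ whose row sums and column sums both equal $q$. It is *optimal* if it maximizes $\langle\Delta,Q\rangle$. A cycle is *active for $q$* if all its arcs lie in the support of some optimal circulation for $q$.

When $\ell$ is a metric, $w$ is *between* $y$ and $z$ if $\ell(y,w)+\ell(w,z)=\ell(y,z)$. Summing the triangle inequality around a cycle gives
$$w\text{ is between the ends of every arc of }C\quad\Longrightarrow\quad w\in\operatorname{Med}(C). \tag{2}$$

## 4 Cycles and medoids

Part (a) of the first lemma is the transport formula of Nowak-Vila et al. (2022), for an arbitrary margin.

**Lemma 5 (proof in Section A.1).** *Fix $\Delta$ and $q$.*

*(a) The minimum $S_q^*$ is attained and equals $\max_Q\langle\Delta,Q\rangle$. A vector $v$ and a circulation $Q$ are both optimal if and only if $Q$ is supported on arcs tight at $v$.*

*(b) The vector $q$ is a positive combination of indicators of active cycles, and any prescribed active cycle can be included.*

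*(c) Every cycle whose arcs belong to active cycles is active.*

*(d) An active cycle is heaviest among the cycles on its label set, and every other heaviest cycle on that set is active.*

**Lemma 6.** *(a) A margin is consistent with $\psi$ if and only if $\psi(v)\in\operatorname{Med}(C)$ for every $v$ and every cycle $C$ tight at $v$.*

*(b) A margin is consistent with some decoder if and only if, for every $q$, the cycles active for $q$ have a common medoid. In that case,*
$$\operatorname{Med}(q)\subseteq\operatorname{Med}(C)\quad\text{for every cycle $C$ active for $q$.} \tag{3}$$

*Proof.* (a) If $C$ is tight at $v$, then $v$ minimizes $S_{1_C}$ by Lemma 5(a). This gives necessity. Conversely, let $v$ minimize $S_q$, and write $q=\sum\lambda_C1_C$ as in Lemma 5(b). All these cycles are tight at $v$, so $\psi(v)$ minimizes every term of $R_q=\sum\lambda_CR_C$.

(b) Suppose the margin is consistent with $\psi$, and let $v$ minimize $S_q$. By (a), $w=\psi(v)$ is a medoid of every active cycle. For $z\in\operatorname{Med}(q)$,
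$$0=R_q(z)-R_q(w)=\sum\lambda_C\big(R_C(z)-R_C(w)\big).$$
Every term is nonnegative and hence zero. Any active cycle can appear in the sum, so (3) follows.

Conversely, fix $v$. Every label has an outgoing tight arc, so some cycle is tight. The sum of all tight cycles is an optimal circulation for its own row sums. All tight cycles are therefore active for one $q$. Let $\psi(v)$ be a common medoid of them, and apply (a). ∎

**Lemma 7.** *If some margin is consistent with some decoder, then $\ell$ is a metric.*

*Proof.* Take $a\ne b$, and give them weights $q_a=2$ and $q_b=1$. Since $q_a>q_b$, the loop $(a)$ is active. By (3), $\operatorname{Med}(q)=\{a\}$, and so the loop $(b)$ is not active. Hence $(a\,b)$ is active, and $a\in\operatorname{Med}(\{a,b\})$. The same holds for $b$. Thus $\ell(b,a)=\ell(a,b)\le\ell(a,z)+\ell(b,z)$ for all $z$. ∎

The last lemma of this section is an instance of the linear regret bounds for polyhedral losses (Frongillo and Waggoner, 2021). We include a direct proof.

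**Lemma 8 (proof in Section A.2).** *Suppose that, for every $v$, every maximizer of $v$ is a medoid of every cycle tight at $v$. Then statement 4 of Theorem 1 holds.*

## 5 Margins and analysis: argmax prediction

We begin with the geometry of the three-point condition.

**Lemma 9 (proof in Section A.3).** *Statement 2 of Theorem 1 implies statement 3.*

The margins for the four families are as follows.

- For (L) and (R), take $\Delta=\ell$.
- For (H), regard $\mathcal Y$ as a subset of $\mathbb Z_6$. Take $\Delta(y,z)=\ell(y,z)+\frac1{10}$ if $z=y+2$, and $\Delta(y,z)=\ell(y,z)$ otherwise.
- For (M), list the matched pairs and the unmatched labels as blocks $B_0,\dots,B_{n-1}$. For distinct $y\in B_i$ and $z\in B_j$, take $\Delta(y,z)=n-((j-i)\bmod n)$.

**Lemma 10.** *With these margins, every maximizer $w$ of $v$ is a medoid of every cycle $C$ tight at $v$.*

*Proof.* Taking $w$ as the competitor in (1) gives, for every arc,
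$$\Delta(y,z)+s_v(y,z)\ \ge\ \Delta(y,w)+(v_w-v_z)\ \ge\ \Delta(y,w). \tag{4}$$

Suppose first that $\ell\le\Delta\le\ell+\varepsilon$. The slacks of the reversed cycle $C'$ sum to $\Delta(C)-\Delta(C')\le|C|\varepsilon$. Applying (4) to an arc $y\to z$ of $C$ and to its reverse gives
$$\ell(y,z)+(|C|+1)\varepsilon\ \ge\ \max\{\ell(y,w),\ell(z,w)\}. \tag{5}$$

*Families (L) and (R).* Here $\varepsilon=0$. If $y=z$, then (5) gives $w=y$. If $y,z,w$ are distinct, they are collinear, and (5) says that $yz$ is the longest side. In every case $w$ is between $y$ and $z$, so (2) applies.

*Family (H).* Rotate the labels and shift the scores so that $w=0$ and $v_0=0$. Distances are integers and $(|C|+1)\varepsilon\le 0.7$, so (5) holds without its $\varepsilon$ term. The only non-collinear triple containing $0$ is $\{0,2,4\}$. Hence $0$ is between the ends of every arc of $C$, except possibly $2\to4$ and $4\to2$.

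The arc $4\to2$ is not tight, by (4) and $\Delta(4,2)<\Delta(4,0)$. By (2), we may therefore assume that $C$ contains $2\to4$. Then (4) gives $v_4\ge-0.1$.

If the label $1$ is present, its only tight arc goes to $4$, since $3+v_4>2.1$. The predecessor of $4$ in $C$ is $2$, so $1\notin C$. The label $0$ is between $4$ and its successor, so that successor is $0$ or $1$. It is therefore $0$.

Since $\Delta(0,4)+v_4>1$, the successor of $0$ is $2$, $3$ or $4$. It is not $4$, which already has a predecessor. It is not $3$, because by (4) the only tight arc from $3$ goes to $0$, which also has a predecessor. Thus $C=(0\,2\,4)$. The function $R_C$ equals $4$ on even labels and $5$ on odd labels, so $0$ is a medoid.

*Family (M).* Shift the block indices so that $w\in B_0$. By (4), no label other than $w$ has a tight loop. Also, a tight arc from $B_i$ with $i\ge1$ ends in one of $B_i,\dots,B_{n-1},B_0$. A tight cycle that avoids $B_0$ must therefore be a matched pair.

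Suppose $w$ has a partner $\bar w$ and that $\bar w\in C$. By (4), the successor of $\bar w$ is $w$. Let $y$ be the predecessor of $\bar w$, and suppose $y\ne w$. Then $\Delta(y,\bar w)=\Delta(y,w)$, so (4) gives $v_{\bar w}=v_w$. Applying (4) with the maximizer $\bar w$ shows that the successor of $w$ is $\bar w$, a contradiction. So $C$ is again a matched pair.

Every label is a medoid of a matched pair. In the remaining case, $C$ contains $w$ and no partner of $w$. Then $R_C(w)=|C|-1$, which is the least possible value. ∎

**Proof of Theorem 1.** Lemma 9 gives $2\Rightarrow3$, Lemmas 10 and 8 give $3\Rightarrow4$, and $4\Rightarrow1$ is immediate.

It remains to prove $1\Rightarrow2$. By Lemma 7, $\ell$ is a metric. Let $a,b,c$ be distinct and not collinear, with sides $\alpha=\ell(b,c)$, $\beta=\ell(a,c)$ and $\gamma=\ell(a,b)$. Give them the positive weights
$$q_a=\alpha(\beta+\gamma-\alpha),\qquad q_b=\beta(\alpha+\gamma-\beta),\qquad q_c=\gamma(\alpha+\beta-\gamma),$$
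and give all other labels weight zero. Then
$$R_q(a)=R_q(b)=R_q(c)=2\alpha\beta\gamma.$$

Take a minimizer of $S_q$, and lower the scores outside $\{a,b,c\}$ until none of them is maximal. This does not increase $S_q$. By consistency, one of $a,b,c$ is a medoid of $q$, and so all three are.

Let $C\subseteq\{a,b,c\}$ be an active cycle. By (3), all three labels are medoids of $C$. Hence $C$ is not a loop. It is not a pair either, since the third label would lie between the other two. So $C=\{a,b,c\}$, and
$$\beta+\gamma=\alpha+\gamma=\alpha+\beta=\min_zR_C(z).$$
The triple is equilateral. A center would have $R_C=3\alpha/2<2\alpha$, so there is none. ∎

If the margin is symmetric, the reverse of $C$ in the last paragraph is active by Lemma 5(d). Then a pair is active by Lemma 5(c), which we have excluded. Symmetric margins therefore force all triples to be collinear, which leaves only (L) and (R).

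## 6 Extensions

### 6.1 Span losses

Given scores $v$, define
$$u_z=v_z-\operatorname{avg}z,\qquad m=\bigvee_{z\in\mathcal Y}(z+u_z\mathbf 1),$$
where $\vee$ is the coordinatewise maximum. For every real $t$,
$$\lfloor m+t\mathbf 1\rfloor=\bigvee_z\big(z+\lfloor u_z+t\rfloor\mathbf 1\big)\in\Lambda.$$
Let $\psi_t(v)$ be this vector, shifted by a multiple of $\mathbf 1$ to have last coordinate zero. The randomized decoder is $\psi_U$, with $U$ uniform on $[0,1)$.

As a function of $t$, the label $\psi_t(v)$ is a right-continuous step function of period $1$, with at most $d$ jumps per period. So $\psi_U(v)$ takes at most $d$ values, and every $\psi_t(v)$ occurs with positive probability.

**Proof of Theorem 2.** (a) Exchanging the two maxima in (1) gives $S(v,y)=\max(m-y)-u_y$. Since $m\ge y+u_y\mathbf 1$, we have $u_y\le\min(m-y)$. The floor is monotone, $y$ is integral, and $\mathbb E\lfloor r+U\rfloor=r$ for real $r$. Hence
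$$S(v,y)\ \ge\ \max(m-y)-\min(m-y)\ =\ \mathbb E\,\ell(y,\psi_U(v)). \tag{6}$$
In particular, $S_q^*\ge R_q^*$.

For $w\in\mathcal Y$, choose the scores with $u_z=\min(w-z)$. Then $m=w$ and $S(v,y)=\ell(y,w)$ for all $y$. Thus $S_q^*=R_q^*$, and (6) gives the randomized bound. The most likely value of $\psi_U(v)$ has probability at least $1/d$, which gives the deterministic bound.

(b) If $v$ is a minimizer and $q$ has full support, then (6) is an equality for every $y$. Therefore
$$v_y=\min(m-y)+\operatorname{avg}y.$$
The right side is unchanged when a multiple of $\mathbf 1$ is added to $y$.

Let $y$ maximize $v$, and put $t=\min(m-y)$ and $x=\lfloor m-t\mathbf 1\rfloor$. Then $x\ge y$ and $\min(m-x)\ge t$. The label $\psi_{-t}(v)$ thus has score at least $t+\operatorname{avg}x$, which exceeds $v_y$ unless $x=y$. So $y$ is a value of $\psi_U(v)$ of positive probability. By (a), it is a medoid.

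(c) Let $\Lambda$ consist of the integer-valued functions that are 1-Lipschitz for $\rho$. This set has both closure properties and is finite modulo constants. The difference $\rho(a,\cdot)-\rho(b,\cdot)$ has maximum $\rho(a,b)$ and minimum $-\rho(a,b)$. Hence $a\mapsto\rho(a,\cdot)$, shifted to have last coordinate zero, is the required embedding. ∎

The labels added in (c) are legitimate predictions, so the enlarged task differs from the original one. The next proof shows that they cannot always be dispensed with.

### 6.2 The Hamming loss

**Proof of Theorem 3.** Suppose $\Delta$ is consistent with some decoder. Take four labels that read $000$, $011$, $101$, $110$ in the first three positions and agree elsewhere. The first three positions split these labels into two pairs in the three possible ways. Number the labels so that $(1\,2\,3\,4)$ is a heaviest cycle through all four, and give them weights $q=(2,1,2,1)$.

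Hamming medoids are obtained by a plurality vote in each position. Under $q$, the votes for the splits $12|34$ and $14|23$ are tied. By (3), they are also tied in every active cycle. The indicator $x$ of an active cycle therefore satisfies
$$x_1+x_2=x_3+x_4,\qquad x_1+x_4=x_2+x_3.$$
Its label set is $\{1,3\}$, $\{2,4\}$ or $\{1,2,3,4\}$.

In the position that makes the split $13|24$, the medoids of $q$ agree with labels $1$ and $3$. So (3) excludes $\{2,4\}$. By Lemma 5(b), both $(1\,3)$ and some cycle through all four labels are active. By Lemma 5(d), $(1\,2\,3\,4)$ is active. Lemma 5(c) now makes $(1\,2\,3)$ active, but its label set is not on the list. ∎

### 6.3 Losses with a default label

Let $G$ and $o$ be as in Theorem 4, and call two labels *far* if their distance is $2$. For any weights $q$,
$$R_q(z)=\sum_yq_y-\sigma_q(z),\qquad\text{where}\quad\sigma_q(z)=q_z-\sum_{y\text{ far from }z}q_y.$$
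The medoids are thus the maximizers of $\sigma_q$. In particular, $\operatorname{Med}(K)=K$ for every clique $K$.

**Lemma 11 (proof in Section A.4).** *Let $\prec$ be an orientation as in Theorem 4, extended by $o\prec y$ for all $y\ne o$. Set $\Delta(y,z)=\ell(y,z)-\frac1{2k}$ if $z\prec y$, and $\Delta(y,z)=\ell(y,z)$ otherwise. This margin is consistent with some decoder.*

**Proof of Theorem 4.** Lemma 11 gives sufficiency. For necessity, let $\Delta$ be consistent with some decoder.

Let $K$ be a clique with at least three labels. By (3), every cycle active for $1_K$ passes through all of $K$. The heaviest such cycle, denoted $\Gamma_K$, is unique. Indeed, two different ones would both be active. An arc of one would be a chord of the other and would produce a shorter active cycle.

For an edge $ab$ of $G-o$, set $a\prec b$ if $\Gamma_{\{o,a,b\}}=(o\,a\,b)$. Given a triangle of $G-o$, name its vertices so that $\Gamma_K=(o\,a\,b\,c)$, where $K=\{o,a,b,c\}$.

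Let $T\subset K$ have three elements. The weights $1_K+1_T$ have medoid set $T$, so every active cycle has label set $T$ or $K$. Both must occur, and hence $\Gamma_T$ and $\Gamma_K$ are active. If $\Gamma_T$ ran against the cyclic order of $\Gamma_K$, their union would contain a cycle of length two. That cycle would be active, which is impossible. It follows that $a\prec b$, $b\prec c$ and $a\prec c$.

Suppose that a neighbor $p$ of $b$ is adjacent to neither $a$ nor $c$. Then $p\notin K$. For $q=1_K+1_{\{a,c,p\}}$, the function $\sigma_q$ equals $1$ on $K$ and is nonpositive elsewhere. By (3), the indicator $x$ of an active cycle satisfies
$$x_o=x_b=x_a-x_p=x_c-x_p.$$
Its label set is therefore $K$ or $\{a,c,p\}$, and both must occur. A cycle on $\{a,c,p\}$ contains $a\to c$ or $c\to a$. Splicing this arc with $\Gamma_K$ makes $(o\,a\,c)$ or $(a\,b\,c)$ active, a contradiction. ∎

Unlike the condition in Theorem 1, this one cannot be checked on boundedly many labels. Take $\mathcal Y=\{o\}\cup\mathbb Z_{2n}$ with $n\ge3$, and let the far pairs be $\{i,i+1\}$.

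The even labels form a clique, which $\prec$ must order linearly. For each odd $p$, the labels $p-1$ and $p+1$ must be consecutive in that order. This asks for $n$ consecutive pairs among $n$ labels, so no margin is consistent.

Now delete any nonempty set of labels other than $o$. The remaining far pairs lie along a path, and ordering the labels along that path satisfies Theorem 4.

## A Auxiliary proofs

### A.1 Proof of Lemma 5

Minimizing $S_q$ is the linear program
$$\min_{\xi,v}\ \sum_yq_y\xi_y\quad\text{subject to}\quad\xi_y+v_y-v_z\ge\Delta(y,z)\ \text{ for all }y,z.$$
Its dual maximizes $\langle\Delta,Q\rangle$ over circulations for $q$. Both programs are feasible, so both optima are attained and they are equal. For any $v$ and any such $Q$, the scores cancel to give
$$S_q(v)-\langle\Delta,Q\rangle=\sum_{y,z}Q(y,z)\,s_v(y,z). \tag{7}$$
This proves (a).

A nonzero circulation has a cycle in its support. Subtracting the largest feasible multiple of any such cycle leaves a circulation with smaller support. Repeating this proves (b).

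An average of optimal circulations is optimal, which proves (c). Replacing a cycle in a decomposition by another on the same labels preserves the row and column sums, which proves (d). ∎

### A.2 Proof of Lemma 8

Let $r_C(w)=R_C(w)-\min_zR_C(z)$, and let $g_C(v)$ be the total slack of $C$.

If $r_C(w)>0$, the hypothesis makes $g_C$ positive on the polyhedron $\{v:v_w=\max v\}$. Being piecewise linear and bounded below, $g_C$ attains its infimum there. There are finitely many pairs $(C,w)$. So there is a $c$ with $r_C(w)\le c\,g_C(v)$ whenever $w$ maximizes $v$.

Decompose an optimal circulation into cycles with weights $\lambda_C$. By (7),
$$R_q(w)-R_q^*\le\sum\lambda_Cr_C(w)\le c\sum\lambda_Cg_C(v)=c\,\big(S_q(v)-S_q^*\big).\qquad∎$$

### A.3 Proof of Lemma 9

We use a theorem of Menger (1928); see also Richmond and Richmond (1997). A metric space in which every triple is collinear either embeds isometrically in the line, or consists of four points in cyclic order with sides $s,t,s,t$ and both diagonals $s+t$. These are the families (L) and (R).

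Otherwise, scale the metric so that some triple $a,b,c$ is equilateral with side $2$. Let $x$ be another label, with distances $s\le t\le u$ to these three. Any two of these distances sum to $2$, differ by $2$, or both equal $2$.

- Suppose $s\ge2$. No two of the distances sum to $2$, and three numbers cannot differ pairwise by $2$. So $(s,t,u)$ is $(2,2,2)$ or $(2,2,4)$. Call such a label *even*.
- Suppose $s<2$. Then $t,u\in\{2-s,2+s\}$. If $t=u$, their common value must be $1$, and $x$ is a center, which is excluded. Otherwise $t+u=4$, so $u-t=2$ and $(s,t,u)=(1,1,3)$. Call such a label *odd*.

Odd and even labels cannot coexist. Suppose $x$ has distances $1,1,3$ to $a,b,c$, and $y$ is even. Each triple formed by $x$, $y$ and one of $a,b,c$ has sides of both parities, so it is collinear. One of $a,b$ is at distance $2$ from $y$, which gives $\ell(x,y)\in\{1,3\}$. The label $c$ gives $\ell(x,y)\in\{1,5,7\}$. Thus $\ell(x,y)=1$. It follows that $\ell(y,a)=\ell(y,b)=2$, and $x$ is a center of $a,b,y$, which is excluded.

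Suppose all labels outside $\{a,b,c\}$ are even. Any two of them are both at distance $2$ from one of $a,b,c$, so all distances in $\mathcal Y$ are $2$ or $4$. The sides $(4,4,2)$ are forbidden, so being at distance $0$ or $4$ is an equivalence relation. It has at least three classes. A label in one class would be a center of any three labels in another. Each class therefore has at most two labels, which is family (M).

Suppose instead that all labels outside $\{a,b,c\}$ are odd. Any two of them, $x$ and $y$, are both at distance $1$ from one of $a,b,c$. Hence $\ell(x,y)\le2$. If they were at distance $3$ from the same one of $a,b,c$, we would have $\ell(x,y)\in\{3,6\}$. So one of $a,b,c$ is at distance $1$ from $x$ and $3$ from $y$, and $\ell(x,y)=2$. Place $a,b,c$ at $0,2,4\in\mathbb Z_6$, and place each odd label opposite the one at distance $3$ from it. This is family (H). ∎

### A.4 Proof of Lemma 11

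The relation $\prec$ orders each clique linearly. By the condition on triangles, the members of a clique that are far from a given label form an interval in that order. Call an arc $y\to z$ a *descent* if $z\prec y$.

Fix $q$, and take an optimal circulation $Q$ of maximal support. By Lemma 6(b), it suffices to find a common medoid of the cycles in its support.

**Reduction to the symmetric problem.** We first show that $Q$ also maximizes $\langle\ell,\cdot\rangle$ among circulations for $q$. Suppose $Q'$ does better. The matrix $Q'-Q$ has zero row and column sums. It is therefore a positive combination of simple alternating $\pm1$ cycles on the rows and columns, with signs agreeing with those of $Q'-Q$.

One of these alternating cycles increases $\langle\ell,\cdot\rangle$, and by integrality it does so by at least $1$. It adds at most $k$ descents. A small step along it is feasible and increases $\langle\Delta,\cdot\rangle$, a contradiction.

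So $Q$ maximizes $\langle\ell,\cdot\rangle$, and among such maximizers it puts the least mass on descents.

Apply Lemma 5(a) to the margin $\ell$, and let $f(y)$ be half the surrogate loss of $y$ at a minimizer. Then
$$f(y)+f(z)\ge\ell(y,z)\ \text{ for all }y,z,\qquad 2\sum_yq_yf(y)=\langle\ell,Q\rangle. \tag{8}$$
Call a pair *exact* if $f(y)+f(z)=\ell(y,z)$. A circulation for $q$ maximizes $\langle\ell,\cdot\rangle$ if and only if it is supported on exact pairs.

Suppose $f(w)<1/2$ for some $w$. Every exact pair satisfies
$$\ell(y,z)\ge\ell(y,w)+\ell(w,z)-2f(w)>\ell(y,w)+\ell(w,z)-1.$$
By integrality, $w$ is between $y$ and $z$, and (2) finishes the proof.

Otherwise $f\ge1/2$ everywhere. Lower $f(o)$ to $1/2$. This preserves the inequalities in (8), and by weak duality it preserves the equality too. Put
$$A=\{f=\tfrac12\},\qquad N=\{\tfrac12<f<\tfrac32\},\qquad P=\{f=\tfrac32\}.$$
The set $A$ is a clique containing $o$. An exact pair is a pair of distinct labels in $A$, a far pair joining $A$ to $P$, or a far pair in $N$. In particular, $q$ is supported on $A\cup N\cup P$.

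Every label of $N$ is adjacent to every label of $A$. By (2), all labels of $A$ are medoids of any exact cycle in $N$. It remains to treat the exact cycles in $A\cup P$. For $p\in P$, let $I_p$ be the interval of labels in $A$ that are far from $p$.

**A lower bound on descents.** Let $C$ be an exact cycle in $A\cup P$, with $D(C)$ descents. We claim that
$$\sigma_{1_C}(z)\le D(C)\quad\text{for every label }z. \tag{9}$$
The left side is at most $0$ unless $z\in C$ and no label of $C$ is far from $z$. In that case it equals $1$, and $z\in A$.

For each $p\in C\cap P$, the interval $I_p$ then lies wholly above or wholly below $z$. Assign $p$ to that side. Without a descent, the cycle would move from $z$ to the upper side and never leave it. So $D(C)\ge1$, which proves (9).

**A matching construction.** Let $w$ maximize $\sigma_q$ over $A$, and put $t=\sigma_q(w)\ge\sigma_q(o)\ge0$. We construct an exact circulation for $q$ with descent mass $t$.

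Start from the symmetric exact circulation $Q_0=(Q+Q^\top)/2$, and keep its part on $N$. For $a\in A$ and $p\in P$, set
$$x^p_a=Q_0(p,a),\qquad r_a=q_a-\sum_px^p_a,\qquad x^*_a=\min\{r_a,t\}.$$
Each $x^p$ is supported on $I_p$ and has sum $q_p$.

We have $r_w\ge\sigma_q(w)=t$. Since $Q_0$ is symmetric and has no loops, $\sum_{a\ne w}r_a\ge r_w$. Hence $\sum_ax^*_a\ge2t$.

The inequality $\sigma_q(a)\le t$ says that $q_a\le t+\sum_{p:\,a\in I_p}q_p$. We can therefore increase the entries $x^*_a$ within $[0,t]$, and the entries $x^p_a$ with $a\in I_p$ within $[0,q_p]$, until
$$x^*_a+\sum_px^p_a=q_a\quad\text{for all }a\in A.$$

For an integer $j$, the polytope $\{x\in[0,1]^I:\sum_ax_a\ge j\}$ has 0/1 vertices. So $x^p$ is a combination, with total weight $q_p$, of indicators of nonempty subsets of $I_p$. Likewise, $x^*$ is a combination, with total weight $t$, of indicators of subsets of $A$ of size at least two.

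Traverse each of these subsets in increasing order. Close a subset of the first kind through $p$, which creates no descent. Close a subset of the second kind directly, which creates one. The result is an exact circulation for $q$ with descent mass $t$.

**Conclusion.** The descent mass of $Q$ is thus at most $t$. Take any decomposition of $Q$ into cycles with weights $\lambda_C>0$. Cycles in $N$ contribute nothing to $\sigma_q(w)$ and have no descents. Summing over the other cycles and using (9),
$$t=\sum\lambda_C\,\sigma_{1_C}(w)\le\sum\lambda_CD(C)\le t.$$
Hence $\sigma_{1_C}(w)=D(C)$ for each of them, and (9) shows that $w\in\operatorname{Med}(C)$. Every cycle in the support of $Q$ appears in some decomposition, so $w$ is a common medoid. ∎
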